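# Adding enlargements of monotone operators: sharp conditions for closedness and convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik and Svaiter proved that the sum of closed enlargements of maximal monotone operators $T_1,T_2$ is closed when the space is reflexive and $D(T_2)$ meets the interior of $D(T_1)$. Our first aim is to find a sharp hypothesis for this result. For operators with a common domain point in a reflexive space, we show that all such sums are closed under an a priori bound on the summands, which is strictly weaker than the Attouch–Brezis condition. The bound is also necessary whenever the largest enlargements of $T_1$ and $T_2$ fail to be additive at a common pair of points. Both statements extend to arbitrary Banach spaces, with a compactness condition in place of the bound. Our second aim is to decide when the family $\mathbb E_c(T)$ of closed enlargements is convex. For every maximal monotone $T$ on every Banach space, this happens if and only if $\mathbb E_c(T)$ is a singleton or the pair $(T,T)$ satisfies the compactness condition.

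**keywords:** Banach spaces, maximal monotone operators, enlargements, Fitzpatrick function, partial inf-convolution, qualification conditions.

**Mathematics Subject Classification:** 47H05, 46B10, 46N10.

## 1 Introduction and motivation

Let $X$ be a real Banach space and $T:X\rightrightarrows X^*$ a maximal monotone operator with domain $D(T)$. An enlargement of $T$ assigns to each $\varepsilon\ge0$ and $x\in X$ a set $E(\varepsilon,x)\supset T(x)$. The model is the $\varepsilon$-subdifferential of a convex function [5]. Its counterpart for a general $T$ is [6]

$$T^\varepsilon(x)=\{u\in X^*:\langle u-z^*,x-z\rangle\ge-\varepsilon\ \text{ whenever } z^*\in T(z)\}.$$

Svaiter [14] placed these examples in a family $\mathbb E_c(T)$ of closed enlargements and introduced the operations

$$(a\odot E)(\varepsilon,x)=aE(\varepsilon/a,x),\qquad (E_1\oplus E_2)(\varepsilon,x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}E_1(\varepsilon_1,x)+E_2(\varepsilon_2,x),$$

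where $a>0$. The first operation preserves closedness of the graph, but the second need not. We say that $(T_1,T_2)$ *has closed sums* if $E_1\oplus E_2$ is closed for all $E_1\in\mathbb E_c(T_1)$ and $E_2\in\mathbb E_c(T_2)$.

The main result of Burachik and Svaiter in [8] is that $(T_1,T_2)$ has closed sums if $X$ is reflexive and $\operatorname{int}D(T_1)\cap D(T_2)\ne\emptyset$. They deduce that $\mathbb E_c(T)$ is convex with respect to $\odot$ and $\oplus$ if $X$ is reflexive and $\operatorname{int}D(T)\neq\emptyset$. They also transfer both facts to Fitzpatrick's family $\mathcal H(T)$ of convex representations, where $\oplus$ becomes a partial inf-convolution.

The interiority assumption can be relaxed to the Attouch–Brezis condition

$$\bigcup_{\lambda>0}\lambda\big(\operatorname{co}D(T_1)-\operatorname{co}D(T_2)\big)\ \text{ is a closed subspace.}\tag{AB}$$

In a reflexive space this follows by applying a theorem of Simons and Zălinescu [13, Theorem 4.2] to the conjugates of the representing functions. See [12] for extensions and for the equivalence of the usual variants of (AB). Without reflexivity, that argument reaches only representations which are lower semicontinuous for the norm$\times$weak$^*$ topology.

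For one given pair of representations, conditions of closedness type were studied by Boţ, Csetnek and Wanka [4] and by Boţ and Csetnek [2]. The latter paper characterizes a bivariate inf-convolution formula and derives a formula for an enlargement of $T_1+T_2$. Weak$^*$ closedness of the individual sets $E_1(\varepsilon_1,x)+E_2(\varepsilon_2,x)$ is treated in [3]. To our knowledge, neither the pairs with closed sums nor the operators with $\mathbb E_c(T)$ convex have been characterized.

Assume that $D(T_1)\cap D(T_2)\ne\emptyset$, and let $Y$ be the closed linear span of $D(T_1)-D(T_2)$. Our condition for reflexive spaces is that, for every $r>0$,

$$\sup\big\{\|u|_Y\|:\ u\in T_1^r(x),\ w\in T_2^r(x),\ \|x\|\le r,\ \|u+w\|\le r\big\}<\infty.\tag{B}$$

It is strictly weaker than (AB). We prove that in a reflexive space (B) implies closed sums. The converse holds when the operators are *jointly nonadditive*, which here means that the inequality

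$$\langle u-v,x-y\rangle\ge-(\varepsilon+\delta)\qquad\big(u\in T_i^\varepsilon(x),\ v\in T_i^\delta(y)\big)$$

fails for both $i=1$ and $i=2$ at the same points $x,y$. Theorem 4.2 gives both implications in every Banach space, with (B) replaced by a compactness condition (C). Under (AB), condition (C) reduces to weak compactness of the summands.

Joint nonadditivity cannot be omitted from the converse (Example 4.7). However, it is automatic for the pair $(T,T)$ unless $\mathbb E_c(T)$ is a singleton. This leads to a characterization of the convexity of $\mathbb E_c(T)$ with no restriction on $X$ or on the maximal monotone operator $T$ (Theorem 5.1).

Our conditions concern closedness and do not imply that $T_1+T_2$ is maximal. In $\mathcal H(\cdot)$, closedness corresponds to lower semicontinuity together with exactness of the partial inf-convolution. We do not characterize lower semicontinuity alone.

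Section 2 collects definitions and known results. Section 3 introduces and compares the qualification conditions, and Section 4 contains the closedness theorem. Section 5 treats convexity and ends with an application to convex functions on reflexive spaces, for which (B) turns out to be the classical condition of Attouch and Brezis.

## 2 Basic Definitions and Preliminary Results

We regard $X$ as a subspace of $X^{**}$ and write $\langle v,\eta\rangle$ for the pairing of $v\in X^*$ and $\eta\in X^{**}$. Topological terms refer to the norm unless stated otherwise. The space $X\times X^*\times\mathbb R$ carries the maximum norm.

**Definition 2.1** ([14]) For $T$ monotone, $\mathbb E(T)$ consists of the enlargements $E$ of $T$ which are nondecreasing in $\varepsilon$ and satisfy the following transportation formula. If $v_j\in E(\varepsilon_j,x_j)$, $\alpha_j\ge0$ and $\alpha_1+\alpha_2=1$, then

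$$\varepsilon:=\alpha_1\varepsilon_1+\alpha_2\varepsilon_2+\alpha_1\alpha_2\langle v_1-v_2,x_1-x_2\rangle\ge0$$

and $\alpha_1v_1+\alpha_2v_2\in E(\varepsilon,\alpha_1x_1+\alpha_2x_2)$. The members with closed graph form $\mathbb E_c(T)$.

Let $T$ be maximal monotone. The family $\mathcal H(T)$ consists of the lower semicontinuous (l.s.c.) convex functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ with $h(x,v)\ge\langle v,x\rangle$ everywhere and equality on the graph of $T$. For such an $h$, put

$$L^h(\varepsilon,x)=\{v:h(x,v)\le\varepsilon+\langle v,x\rangle\}.$$

We use the Fitzpatrick function on all of $X^{**}\times X^*$:

$$\varphi_T(\eta,v)=\sup_{z^*\in T(z)}\big\{\langle z^*,\eta\rangle+\langle v,z\rangle-\langle z^*,z\rangle\big\}.$$

The set

$$\tilde D(T)=\{\eta\in X^{**}:\varphi_T(\eta,v)<\infty\text{ for some }v\in X^*\}$$

is convex and contains $D(T)$.

**Theorem 2.2** *Let $T,T_1,T_2$ be maximal monotone.*

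*(i)* ([9]) *The restriction of $\varphi_T$ to $X\times X^*$ is the least element of $\mathcal H(T)$. The enlargement associated with it is $T^\varepsilon$.*

*(ii)* ([7, Theorem 3.6]) *The map $h\mapsto L^h$ is a bijection from $\mathcal H(T)$ onto $\mathbb E_c(T)$.*

*(iii)* ([14], [8, Corollary 4.9]) *The map $E\mapsto a\odot E$ is a bijection from $\mathbb E_c(T)$ onto $\mathbb E_c(aT)$. If $E_i\in\mathbb E(T_i)$, then $E_1\oplus E_2\in\mathbb E(T_1+T_2)$.*

The corresponding operations on functions are [8]

$$(a*h)(x,v)=ah(x,v/a),\qquad (h_1\#h_2)(x,v)=\inf_{u+w=v}\{h_1(x,u)+h_2(x,w)\}.$$

We call $h_1\#h_2$ *exact* if the infimum is attained wherever it is finite. The next lemma is essentially contained in [8, Sections 4 and 6].

**Lemma 2.3** *For $h_i\in\mathcal H(T_i)$, the following are equivalent:*

*(a) $L^{h_1}\oplus L^{h_2}$ is closed;*

*(b) the set $\{(x,u+w,s+t):h_1(x,u)\le s,\ h_2(x,w)\le t\}$ is closed;*

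*(c) $h_1\#h_2$ is l.s.c. and exact.*

**Proof.** The homeomorphism $(\varepsilon,x,v)\mapsto(x,v,\varepsilon+\langle v,x\rangle)$ carries the graph of $L^{h_1}\oplus L^{h_2}$ onto the set in (b). That set lies between the strict epigraph and the epigraph of $h_1\#h_2$. It equals the epigraph if and only if $h_1\#h_2$ is exact. $\square$

If these properties hold and $T_1+T_2$ is maximal, then $h_1\#h_2\in\mathcal H(T_1+T_2)$ [8, Theorem 6.5(b)].

Each $h\in\mathcal H(T)$ is the supremum of its continuous affine minorants. Evaluating a minorant on the graph of $T$ shows that

$$\langle y^*,x\rangle+\langle v,\eta\rangle-c\le h(x,v)\ \text{ for all }(x,v)\quad\Longrightarrow\quad\varphi_T(\eta,y^*)\le c.\tag{1}$$

**Definition 2.4** The operator $T$ is *nonadditive at* $(x,\xi)\in X\times X^{**}$ if there are $u,y^*\in X^*$ with

$$\varphi_T(x,u)+\varphi_T(\xi,y^*)<\langle y^*,x\rangle+\langle u,\xi\rangle.\tag{2}$$

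Two operators are *jointly nonadditive* if they are nonadditive at a common point $(x,\xi)$.

For $\xi\in X$, inequality (2) says that $u\in T^\varepsilon(x)$, $y^*\in T^\delta(\xi)$ and $\langle u-y^*,x-\xi\rangle<-(\varepsilon+\delta)$ for some $\varepsilon,\delta\ge0$. This is a failure of additivity in the sense of [14]. The following observation reflects the known link between additivity and conjugation [15].

**Lemma 2.5** *If $\mathbb E_c(T)$ is not a singleton, then $T$ is nonadditive at some point.*

**Proof.** By Theorem 2.2 there are $h\in\mathcal H(T)$ and $(x,u)$ with $\varphi_T(x,u)<h(x,u)$. Some continuous affine minorant of $h$ exceeds $\varphi_T$ at $(x,u)$. Now (1) gives (2). $\square$

## 3 Splittings and Qualification Conditions

In Sections 3 and 4, $T_1$ and $T_2$ are maximal monotone and $D(T_1)\cap D(T_2)\ne\emptyset$. Fix $\bar x$ in this intersection and $\bar v_i\in T_i(\bar x)$. Replace $T_i$ by $T_i(\cdot+\bar x)-\bar v_i$, and translate the enlargements in the same way. This does not affect closed sums, joint nonadditivity, (AB) or (B). We therefore assume that

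$$0\in T_1(0)\cap T_2(0).\tag{3}$$

For a general pair, the conditions defined below refer to the translated pair.

Write $D_i$, $\tilde D_i$, $\varphi_i$ for $D(T_i)$, $\tilde D(T_i)$, $\varphi_{T_i}$. By (3), $\varphi_i\ge0=\varphi_i(0,0)$. The set

$$P=\bigcup_{\lambda>0}\lambda(\operatorname{co}D_1-\operatorname{co}D_2)$$

is the convex cone generated by $D_1\cup(-D_2)$. Its closed linear span is $Y$, and (AB) means that $P=Y$. We identify $Y^{**}$ with $Y^{\perp\perp}\subset X^{**}$.

**Lemma 3.1** *If $d\in X^*$ is nonpositive on $D_i$, then $\lambda d\in T_i(0)$ for all $\lambda>0$, and $d$ is nonpositive on $\tilde D_i$. In particular, $\tilde D_i\subset Y^{**}$.*

**Proof.** For $z^*\in T_i(z)$ we have $\langle z^*-\lambda d,z\rangle\ge0$, so $\lambda d\in T_i(0)$ by maximality. Hence $\lambda\langle d,\eta\rangle\le\varphi_i(\eta,v)$ for all $\lambda>0$, which proves the second claim. The last one follows by taking $d\in Y^\perp$. $\square$

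A *splitting* is a quintuple $k=(x,u,w,s,t)\in X\times X^*\times X^*\times\mathbb R^2$ such that

$$\varphi_1(x,u)\le s,\qquad\varphi_2(x,w)\le t.$$

Its *sum* is $\Sigma k=(x,u+w,s+t)$. The components of a splitting $k_n$ are denoted by $x_n,u_n,w_n,s_n,t_n$, and similarly for other decorations.

The set $K$ of splittings is convex and contains $0$. On $K$ we have $0\le s,t\le\|\Sigma k\|$. Put

$$U=\{u:k\in K,\ \|\Sigma k\|\le1\}.$$

Since $k/(1+\|\Sigma k\|)\in K$ for $k\in K$,

$$u\in(1+\|\Sigma k\|)\,U\quad\text{for every }k\in K.\tag{4}$$

The substitution $s=\varepsilon_1+\langle u,x\rangle$, $t=\varepsilon_2+\langle w,x\rangle$ identifies splittings with the relations $u\in T_1^{\varepsilon_1}(x)$, $w\in T_2^{\varepsilon_2}(x)$, where $\varepsilon_i\ge0$. As $s+t=\varepsilon_1+\varepsilon_2+\langle u+w,x\rangle$, it follows from (4) that

$$\text{(B)}\iff\sup_{u\in U}\|u|_Y\|<\infty.$$

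To compare (B) with (AB), let

$$G_i=\{(y,y^*,\langle y^*,y\rangle):y^*\in T_i(y)\},\qquad Z=\operatorname{co}G_1\times\operatorname{co}G_2.$$

For $z=((y_1,y_1^*,c_1),(y_2,y_2^*,c_2))\in Z$, put

$$\nu(z)=\|y_2\|+\|y_1^*+y_2^*\|+c_1+c_2\ge0,$$

and define

$$Q=\{y_1-y_2:z\in Z,\ \nu(z)\le1\}.$$

The set $Q$ is convex and contains $0$. Since $0\in Z$, scaling gives $y_1-y_2\in(1+\nu(z))Q$ for all $z\in Z$. Thus $P=\bigcup_{\lambda>0}\lambda Q$, and (AB) says that $Q$ is absorbing in $Y$.

**Lemma 3.2** *(i) We have $\langle u,e\rangle\le2$ for $u\in U$ and $e\in Q$. Consequently, $\beta(y):=\sup_{u\in U}\langle u,y\rangle\in[0,\infty)$ for every $y\in P$.*

*(ii) If $X$ is reflexive and $d\in X^*$ is at most $1$ on $Q$, then $d\in U$.*

**Proof.** (i) For $k\in K$ and $z\in Z$,

$$\langle y_1^*,x\rangle+\langle u,y_1\rangle-c_1\le s,\qquad\langle y_2^*,x\rangle+\langle w,y_2\rangle-c_2\le t.$$

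Adding these inequalities gives

$$\langle u,y_1-y_2\rangle\le s+t+c_1+c_2-\langle y_1^*+y_2^*,x\rangle-\langle u+w,y_2\rangle.$$

If $\|\Sigma k\|\le1$, the right-hand side is at most $1+\nu(z)$.

(ii) For $z\in Z$, and for $x,b$ in the closed unit balls of $X,X^*$, let

$$F(z;x,b)=\langle d,y_1-y_2\rangle+\langle b,y_2\rangle+\langle y_1^*+y_2^*,x\rangle-c_1-c_2.$$

For each $z$, the minimum over $(x,b)$ is $\langle d,y_1-y_2\rangle-\nu(z)\le1$. The function $F$ is affine in $z$, and affine and weakly continuous in $(x,b)$. The balls are weakly compact. By the minimax theorem, some $(x,b)$ satisfies

$$1\ge\sup_{z\in Z}F(z;x,b)=\varphi_1(x,d)+\varphi_2(x,b-d).$$

Hence $d\in U$. $\square$

**Definition 3.3** A sequence $(k_n)$ of splittings is *admissible* if $\Sigma k_n$ converges in norm. A *sublimit* of such a sequence is an element $u\in X^*$ with

$$\langle u,\eta\rangle\le\limsup_n\langle u_n,\eta\rangle\quad\text{for all }\eta\in\tilde D_1\cup(-\tilde D_2).$$

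We consider the following conditions.

- **(Q)** The closure $\overline Q$ is a neighborhood of $0$ in $Y$.
- **(W)** For every admissible sequence, $(u_n|_Y)$ has a weakly convergent subsequence in $Y^*$.
- **(C)** Every admissible sequence has a sublimit.

By Baire's theorem, (Q) says that $\overline Q$ is absorbing in $Y$, so it differs from (AB) only by a closure. Condition (C) is modeled on Šmulian's classical criterion for weak compactness. Note that a sublimit of a subsequence is a sublimit of the whole sequence. If $u_n+w_n\to v$, the requirement on $-\tilde D_2$ can be written as

$$\langle v-u,\eta\rangle\le\limsup_n\langle w_n,\eta\rangle\quad\text{for all }\eta\in\tilde D_2.\tag{5}$$

**Lemma 3.4** *Let $(k_n)$ be admissible, with $x_n\to x$, $u_n+w_n\to v$, $s_n\to s$, $t_n\to t$, and let $u$ be a sublimit. If $h_i\in\mathcal H(T_i)$ satisfy $h_1(x_n,u_n)\le s_n$ and $h_2(x_n,w_n)\le t_n$ for all $n$, then $h_1(x,u)\le s$ and $h_2(x,v-u)\le t$.*

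**Proof.** Consider a continuous affine minorant of $h_1$, written as in (1). Then $\eta\in\tilde D_1$, so

$$\langle y^*,x\rangle+\langle u,\eta\rangle-c\le\limsup_n\big(\langle y^*,x_n\rangle+\langle u_n,\eta\rangle-c\big)\le s.$$

Take the supremum over all minorants. The argument for $h_2$ uses (5). $\square$

**Proposition 3.5** *In every Banach space,*

$$\text{(AB)}\Rightarrow\text{(Q)}\Rightarrow\text{(B)}\qquad\text{and}\qquad\text{(W)}\Rightarrow\text{(C)}\Rightarrow\text{(B)}.$$

*If $X$ is reflexive, then (Q), (B), (W) and (C) are equivalent.*

**Proof.** Baire's theorem gives (AB)$\Rightarrow$(Q), and Lemma 3.2(i) gives (Q)$\Rightarrow$(B). Under (W), extend a weak subsequential limit of $(u_n|_Y)$ to an element of $X^*$. This is a sublimit because $\tilde D_i\subset Y^{**}$, so (C) holds.

Assume (C). We claim that there is $M>0$ with

$$\langle u,y\rangle\ge-M\|y\|\quad\text{for all }u\in U,\ y\in P.\tag{6}$$

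Suppose not, and proceed inductively. At step $n$, first choose $\lambda_n\in(0,2^{-n}]$ with $\lambda_n\beta(y_j)\le2^{-n}$ for all $j<n$. Then choose $k_n\in K$ with $\|\Sigma k_n\|\le1$ and a unit vector $y_n\in P$ such that

$$\lambda_n\langle u_n,y_n\rangle\le-n-\sum_{j<n}\lambda_j\|u_j\|.$$

The partial sums of $\sum_j\lambda_jk_j$ belong to $K$ and form an admissible sequence. Let $u$ be a sublimit of it.

For $y\in P$, the series $g(y)=\sum_j\lambda_j\langle u_j,y\rangle$ converges in $[-\infty,\infty)$, since its terms are at most $\lambda_j\beta(y)$. The function $g$ is additive and positively homogeneous. We have $\langle u,\cdot\rangle\le g$ on $D_1\cup(-D_2)$, and therefore on $P$. Hence

$$-\|u\|\le\langle u,y_n\rangle\le g(y_n)\le-n+\sum_{j>n}2^{-j}$$

for every $n$. This contradiction proves (6).

Now let $d\in X^*$ be nonpositive on $P$. By Lemma 3.1, $(0,\lambda d,-\lambda d,0,0)\in K$, so $\lambda d\in U$ for all $\lambda>0$. Then (6) forces $d$ to vanish on $P$, and hence on $Y$. By the Hahn–Banach theorem, $P$ is dense in $Y$. Thus (6) holds for all $y\in Y$, which is (B).

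Finally, let $X$ be reflexive and let $M>0$ bound $\|u|_Y\|$ on $U$. Condition (W) follows from (4). By Lemma 3.2(ii) and the bipolar theorem, $\overline Q$ contains the ball of radius $1/M$ in $Y$. This is (Q). $\square$

**Proposition 3.6** *If (AB) holds, then (C) and (W) are equivalent in every Banach space.*

**Proof.** We first show that every element of $Y^{**}$ is a positive multiple of an element of $\tilde D_1-\tilde D_2$. Let

$$A_{i,n}=\{\eta\in X^{**}:\|\eta\|\le n,\ \varphi_i(\eta,v)\le n\text{ for some }v\text{ with }\|v\|\le n\}.$$

The function $\varphi_i$ is convex and l.s.c. for the product of the weak$^*$ topologies. So the sets $A_n=A_{1,n}-A_{2,n}$ are convex and weak$^*$ compact. They contain $0$ and increase with $n$.

By (AB), the closed convex symmetric sets $Y\cap nA_n\cap(-nA_n)$ cover $Y$. By Baire's theorem, some $nA_n$ contains a ball of $Y$ centered at $0$. By Goldstine's theorem it contains the corresponding ball of $Y^{**}$, as required.

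Assume (C), and let $(k_n)$ be admissible. The closed convex hull $A$ of $\{\Sigma k_n\}$ is compact. The set

$$F=\{u|_Y:k\in K,\ \Sigma k\in A\}$$

is convex, and it is bounded by Proposition 3.5 and (4).

Fix $\eta_i\in\tilde D_i$. Choose splittings $k_j'$ with $\Sigma k_j'\in A$ such that $\langle u_j',\eta_1-\eta_2\rangle$ tends to the infimum of $\eta_1-\eta_2$ on $F$. After passing to a subsequence, $\Sigma k_j'$, $s_j'$, $t_j'$, $\langle u_j',\eta_1\rangle$ and $\langle u_j',\eta_2\rangle$ all converge. Let $u$ be a sublimit. Lemma 3.4, applied with $h_i=\varphi_i$, shows that $u|_Y\in F$. Moreover,

$$\langle u,\eta_1-\eta_2\rangle\le\lim_j\langle u_j',\eta_1-\eta_2\rangle.$$

Thus every element of $Y^{**}$ attains its infimum on $F$.

By James' theorem [10], a bounded closed convex set on which every continuous linear functional attains its infimum is weakly compact. So $\overline F$ is weakly compact, and the Eberlein–Šmulian theorem gives (W). The reverse implication is part of Proposition 3.5. $\square$

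## 4 Closedness of Addition

Sufficiency of (C) follows the pattern of [8, Lemma 5.2]: one passes to the limit in each summand separately. For necessity, we build two enlargements from a given sequence of splittings. They are chosen so that any decomposition of the limit must produce a sublimit.

**Lemma 4.1** *Assume that $(T_1,T_2)$ has closed sums. Let $\xi\in X^{**}$ and $y_1^*,y_2^*\in X^*$ satisfy $\varphi_i(\xi,y_i^*)<\infty$, and put*

$$\ell_i(x,v,r)=\langle y_i^*,x\rangle+\langle v,\xi\rangle-r-\varphi_i(\xi,y_i^*).$$

*Let $(k_n)$ be admissible, with $(s_n)$ convergent and*

$$\ell_1(x_n,u_n,s_n)\to\alpha_1\in(0,\infty),\qquad\ell_2(x_n,w_n,t_n)\to\alpha_2\in(0,\infty).$$

*Then $(k_n)$ has a sublimit $u$ such that $\langle u,\xi\rangle=\lim_n\langle u_n,\xi\rangle$.*

**Proof.** Let $x,v,s,t$ be the limits of $x_n$, $u_n+w_n$, $s_n$, $t_n$. Write $q_{1,n}=(x_n,u_n,s_n)$ and $q_{2,n}=(x_n,w_n,t_n)$. After adding suitable positive null sequences to $s_n$ and $t_n$, we may assume that

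$$\ell_i(q_{i,n})<\alpha_i\quad\text{for all }n\text{ and }i=1,2.\tag{7}$$

Let $V=\{(0,0,r):r\ge0\}$ and

$$C_i=\overline{\operatorname{co}}\big((G_i\cup\{q_{i,n}:n\ge1\})+V\big).$$

This closed convex set satisfies $C_i+V=C_i$, contains $G_i$, and lies in the epigraph of $\varphi_i$. It is therefore the epigraph of a member of $\mathcal H(T_i)$. By the hypothesis and Lemma 2.3, there are

$$q_1=(x,u,s')\in C_1,\qquad q_2=(x,v-u,t')\in C_2,\qquad s'+t'=s+t.$$

Since $\ell_i\le0$ on $G_i$, (7) gives $\ell_i\le\alpha_i$ on $C_i$. The quantity $\ell_1(q_{1,n})+\ell_2(q_{2,n})$ is a continuous function of $\Sigma k_n$ alone. Hence $\ell_1(q_1)+\ell_2(q_2)=\alpha_1+\alpha_2$, and consequently

$$\ell_1(q_1)=\alpha_1,\qquad\ell_2(q_2)=\alpha_2.\tag{8}$$

Take $\eta\in\tilde D_1$ and $y^*$ with $\varphi_1(\eta,y^*)<\infty$. The functional

$$m(z,z^*,r)=\langle y^*,z\rangle+\langle z^*,\eta\rangle-r$$

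is bounded above on $G_1$. Let $\gamma$ be a real number greater than $\limsup_n m(q_{1,n})$. We claim that, for large $\tau>0$,

$$m+\tau(\ell_1-\alpha_1)\le\gamma\quad\text{on }C_1.\tag{9}$$

On $G_1$ this holds for large $\tau$ because $\ell_1-\alpha_1\le-\alpha_1<0$ there. For all but finitely many $n$ we have $m(q_{1,n})\le\gamma$, so by (7) it holds at $q_{1,n}$ for every $\tau>0$. At the remaining points $q_{1,n}$ it holds for large $\tau$, because (7) is strict. The left-hand side is continuous, affine and decreasing along $V$. This proves (9).

By (8) and (9), $m(q_1)\le\gamma$. We conclude that

$$\langle u,\eta\rangle-s'\le\limsup_n\langle u_n,\eta\rangle-s\qquad(\eta\in\tilde D_1).$$

The same argument for $C_2$ gives

$$\langle v-u,\eta\rangle-t'\le\limsup_n\langle w_n,\eta\rangle-t\qquad(\eta\in\tilde D_2).$$

Taking $\eta=0$ yields $s'\ge s$ and $t'\ge t$, so $s'=s$ and $t'=t$. In view of (5), $u$ is a sublimit. Finally, $\ell_1(q_1)=\lim_n\ell_1(q_{1,n})$ gives $\langle u,\xi\rangle=\lim_n\langle u_n,\xi\rangle$. $\square$

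We can now prove the main result.

**Theorem 4.2** *Let $X$ be a Banach space, and let $T_1,T_2$ be maximal monotone with $D(T_1)\cap D(T_2)\ne\emptyset$.*

*(a) If (C) holds, then $E_1\oplus E_2\in\mathbb E_c(T_1+T_2)$ for all $E_i\in\mathbb E_c(T_i)$. Equivalently, $h_1\#h_2$ is l.s.c. and exact for all $h_i\in\mathcal H(T_i)$.*

*(b) If $T_1,T_2$ are jointly nonadditive and $(T_1,T_2)$ has closed sums, then (C) holds.*

**Proof.** (a) Fix $h_i\in\mathcal H(T_i)$. A convergent sequence in the set of Lemma 2.3(b) has the form $(\Sigma k_n)$, where $h_1(x_n,u_n)\le s_n$ and $h_2(x_n,w_n)\le t_n$. Since $h_i\ge\varphi_i$, the $k_n$ are splittings. Pass to a subsequence along which $s_n$ and $t_n$ converge. By (C) and Lemma 3.4, the limit of $\Sigma k_n$ belongs to the set. Now apply Lemma 2.3 and Theorem 2.2.

(b) Let both operators be nonadditive at $(x_0,\xi)$. Definition 2.4 provides functions $\ell_1,\ell_2$ as in Lemma 4.1 and a splitting $k_0$ with

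$$a_1:=\ell_1(x_0,u_0,s_0)>0,\qquad a_2:=\ell_2(x_0,w_0,t_0)>0.$$

In particular, $\xi\in\tilde D_1\cap\tilde D_2$. Let $(k_n)_{n\ge1}$ be admissible.

We first show that $\langle u_n,\xi\rangle$ is bounded. Otherwise, along a subsequence, it tends to $+\infty$ or to $-\infty$. Choose $\delta$ of the same sign with $0<|\delta|<\min\{a_1,a_2\}$. Then $\theta_n=\delta/\langle u_n,\xi\rangle$ lies in $(0,1)$ for large $n$ and tends to $0$. The splittings $\hat k_n=(1-\theta_n)k_0+\theta_nk_n$ satisfy

$$\Sigma\hat k_n\to\Sigma k_0,\qquad\hat s_n\to s_0,\qquad\langle\hat u_n,\xi\rangle\to\langle u_0,\xi\rangle+\delta.$$

Lemma 4.1 applies with $\alpha_1=a_1+\delta$ and $\alpha_2=a_2-\delta$. It gives a sublimit $\hat u$ such that $d=\hat u-u_0$ satisfies $\langle d,\xi\rangle=\delta$.

For $y\in D_1\cup(-D_2)$, the sequence $\langle u_n,y\rangle$ is bounded above, by (4) and Lemma 3.2(i). Therefore

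$$\langle d,y\rangle\le\limsup_n\theta_n\langle u_n-u_0,y\rangle\le0.$$

Apply Lemma 3.1 to $d$ and $T_1$, and to $-d$ and $T_2$. This gives $\langle d,\xi\rangle=0$, a contradiction.

We may now pass to a subsequence along which $s_n$ and $\langle u_n,\xi\rangle$ converge. Then $\ell_1(x_n,u_n,s_n)$ and $\ell_2(x_n,w_n,t_n)$ have finite limits. For a sufficiently small fixed $\theta\in(0,1)$, the sequence $(1-\theta)k_0+\theta k_n$ satisfies the hypotheses of Lemma 4.1. Let $\hat u$ be a sublimit of it. Then $\theta^{-1}(\hat u-(1-\theta)u_0)$ is a sublimit of $(k_n)$. $\square$

Propositions 3.5 and 3.6 give the following two forms of the theorem.

**Corollary 4.3** *Let $X$ be reflexive, and let $T_1,T_2$ be maximal monotone with a common domain point. If (B), or equivalently (Q), holds, then $(T_1,T_2)$ has closed sums. For jointly nonadditive operators the converse is true.*

**Corollary 4.4** *Let $X$ be any Banach space, and let $T_1,T_2$ be maximal monotone with a common domain point. Assume (AB), which holds in particular if $\operatorname{int}D(T_1)\cap D(T_2)\ne\emptyset$. If the operators are jointly nonadditive, then $(T_1,T_2)$ has closed sums if and only if (W) holds.*

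The next example shows that (B) is strictly weaker than (AB), even among pairs with a maximal sum.

**Example 4.5** Let $X$ be a Hilbert space and $S$ an unbounded skew-adjoint operator. Let $M_1,M_2:X\to X$ be monotone, continuous and bounded on bounded sets, and put $T_i=S+M_i$. By Rockafellar's sum theorem [11], $T_1$, $T_2$ and $T_1+T_2$ are maximal monotone. Both domains equal the dense proper subspace $D(S)$, so (AB) fails.

Take $x,u,w,r$ as in (B), and $e\in D(S)$ with $\|e\|\le1$. Then

$$\langle u-Se-M_1(e),x-e\rangle\ge-r,\qquad\langle w+Se-M_2(-e),x+e\rangle\ge-r.$$

The terms containing $S$ cancel when these inequalities are added. If $\mu$ bounds $M_1$ and $M_2$ on the unit ball, we obtain

$$\langle u-w,e\rangle\le r^2+2r+2\mu(r+1).$$

By density, this bounds $\|u-w\|$. Since $\|u+w\|\le r$, condition (B) holds and the pair has closed sums.

The theorem also applies in nonreflexive spaces, with no weak$^*$ closedness assumption on the enlargements.

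**Example 4.6** Let $X$ be any Banach space, $T_1=A:X\to X^*$ a bounded linear monotone operator, and $T_2$ any maximal monotone operator. Normalization (3) leaves $A$ unchanged. Let $j:X\to H$ be the canonical map into the Hilbert space generated by the seminorm $\langle Az,z\rangle^{1/2}$.

For a splitting $k$ we have

$$\langle u+A^*x,z\rangle\le s+\|jz\|^2\quad\text{for all }z\in X.$$

Scaling $z$ gives $|\langle u+A^*x,z\rangle|\le2\sqrt s\,\|jz\|$. Thus $u+A^*x$ lies in the image under $j^*$ of the ball of radius $2\sqrt s$, which is weakly compact. Along an admissible sequence, $s_n$ is bounded and $A^*x_n$ converges. Hence (W) holds, and $(A,T_2)$ has closed sums.

**Example 4.7** Joint nonadditivity cannot be dropped from Theorem 4.2(b). On $X=\mathbb R$, let $T_1$ and $T_2$ be the normal cone operators of $[0,\infty)$ and $(-\infty,0]$. The set $T_i^\varepsilon(x)$ is empty for $x\notin D(T_i)$, and $(T_1+T_2)(0)=\mathbb R$. So every sum $E_1\oplus E_2$ has the closed graph $\mathbb R_+\times\{0\}\times\mathbb R$. Condition (B) fails, because $-n\in T_1(0)$ and $n\in T_2(0)$ for all $n$.

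Such exceptions disappear when one real variable is added. This characterizes (B) in reflexive spaces without any nonadditivity assumption.

**Corollary 4.8** *Let $X$ be reflexive, and let $T_1,T_2$ be maximal monotone with a common domain point. Define maximal monotone operators on $X\times\mathbb R$ by $\hat T_i(x,\tau)=T_i(x)\times\{\tau\}$. Then $(\hat T_1,\hat T_2)$ has closed sums if and only if $(T_1,T_2)$ satisfies (B).*

**Proof.** Assume (3), and give $X\times\mathbb R$ the Euclidean product norm. Direct computation shows that

$$\varphi_{\hat T_i}\big((x,\tau),(v,\sigma)\big)=\varphi_i(x,v)+\tfrac14(\tau+\sigma)^2.$$

Both $\hat T_i$ satisfy (2) with $x=y^*=(0,1)$ and $\xi=u=(0,-1)$, so they are jointly nonadditive. For the new pair we have $\hat Y=Y\times\mathbb R$, and the formula above gives

$$U\times\{0\}\subset\hat U\subset U\times[-3,3].$$

Hence (B) holds for one pair if and only if it holds for the other. Apply Corollary 4.3. $\square$

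**Remark 4.9** A pair with closed sums need not have a maximal sum. In a Hilbert space, take skew-adjoint $S_1,S_2$ with $D(S_1)\cap D(S_2)=\{0\}$. Such pairs exist by a classical theorem of von Neumann. Each $\varphi_{S_i}$ is the indicator function of the graph of $S_i$, so (B) holds. The graph of $S_1+S_2$ is $\{(0,0)\}$, which is not maximal. Similarly, Yang's counterexamples to Rockafellar's sum conjecture [16] include pairs in which one operator is linear, positive and of rank one. These pairs have closed sums by Example 4.6.

## 5 Convexity of $\mathbb E_c(T)$ and $\mathcal H(T)$

As in [8], the family $\mathbb E_c(T)$ is called *convex* if

$$(a\odot E)\oplus(b\odot E')\in\mathbb E_c(T)$$

whenever $E,E'\in\mathbb E_c(T)$, $a,b>0$ and $a+b=1$. When normalizing the pair $(T,T)$ we take $\bar v_1=\bar v_2$.

**Theorem 5.1** *Let $T$ be a maximal monotone operator on a Banach space $X$. Then $\mathbb E_c(T)$ is convex if and only if it is a singleton or $(T,T)$ satisfies (C).*

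*If $X$ is reflexive, (C) may be replaced by (B) or by (Q). If the affine hull of $D(T)$ is closed, (C) may be replaced by (W).*

**Proof.** Suppose that $\mathbb E_c(T)$ is convex. Since

$$E\oplus E'=2\odot\big((\tfrac12\odot E)\oplus(\tfrac12\odot E')\big),\tag{10}$$

the pair $(T,T)$ has closed sums. If $\mathbb E_c(T)$ is not a singleton, Lemma 2.5 and Theorem 4.2(b) give (C).

Conversely, a singleton family is convex, because $(a\odot E)\oplus(b\odot E)=E$ by the transportation formula [8, Lemma 4.3].

Assume that $(T,T)$ satisfies (C), and let $0<a\le b$ with $a+b=1$. The values of $T$ are convex, so $aT+bT=T$. By Theorems 2.2(iii) and 4.2(a), it suffices to prove (C) for $(aT,bT)$.

We have $\varphi_{aT}(\eta,av)=a\varphi_T(\eta,v)$, and hence $\tilde D(aT)=\tilde D(bT)=\tilde D(T)$. An admissible sequence for $(aT,bT)$ has the form $(x_n,au_n,bw_n,as_n,bt_n)$, where $(x_n,u_n,w_n,s_n,t_n)$ is a splitting for $(T,T)$. Let $v$ be the limit of $v_n=au_n+bw_n$, and put

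$$\hat u_n=2au_n+(1-2a)w_n,\qquad\hat s_n=2as_n+(1-2a)t_n.$$

By convexity of $\varphi_T$, the quintuples $(x_n,\hat u_n,w_n,\hat s_n,t_n)$ are splittings for $(T,T)$. Their sums $(x_n,2v_n,2(as_n+bt_n))$ converge, so they have a sublimit $\hat u$. Since

$$au_n=(1-2b)v_n+b\hat u_n,$$

the element $(1-2b)v+b\hat u$ is a sublimit of the original sequence.

The last two assertions follow from Propositions 3.5 and 3.6, because (AB) for $(T,T)$ says that the affine hull of $D(T)$ is closed. $\square$

Since $L^{a*h}=a\odot L^h$, Lemma 2.3 translates the theorem to convex functions.

**Corollary 5.2** *For a maximal monotone operator $T$ on a Banach space, the following are equivalent:*

*(a) $(a*h)\#(b*h')$ is exact and belongs to $\mathcal H(T)$ for all $h,h'\in\mathcal H(T)$ and all $a,b>0$ with $a+b=1$;*

*(b) $\mathcal H(T)$ is a singleton or $(T,T)$ satisfies (C).*

### 5.1 The case of subdifferentials

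Below, all functions are proper, convex and l.s.c. The theorem of Attouch and Brezis [1] states that $\partial(f_1+f_2)=\partial f_1+\partial f_2$ if

$$\bigcup_{\lambda>0}\lambda(\operatorname{dom}f_1-\operatorname{dom}f_2)\ \text{ is a closed subspace.}\tag{11}$$

**Lemma 5.3** *Let $X$ be reflexive and $D(\partial f_1)\cap D(\partial f_2)\ne\emptyset$. Then $(\partial f_1,\partial f_2)$ satisfies (B) if and only if (11) holds.*

**Proof.** Normalize so that $f_i\ge0=f_i(0)$, and put $\Delta=\operatorname{dom}f_1-\operatorname{dom}f_2$. Since $D_i$ is dense in $\operatorname{dom}f_i$ [5], we have $D_1-D_2\subset\Delta\subset Y$. Thus (11) says that $\Delta$ is absorbing in $Y$.

For $(y,y^*,c)\in G_i$, the subgradient inequality gives $f_i(y)\le c$. By convexity, the same holds on $\operatorname{co}G_i$. Therefore

$$Q\subset\{y:f_1(y)\le1\}-\{y:f_2(y)\le1,\ \|y\|\le1\}\subset\Delta.$$

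The middle set is the difference of a weakly closed set and a weakly compact set, so it is closed. Hence $\overline Q\subset\Delta$. By Proposition 3.5, (B) implies (11).

Conversely, assume (11) and take $e\in\frac12\Delta$. Then $\frac12\Delta\subset\Delta-e\subset Y$, so the Attouch–Brezis theorem applies to $f_1(\cdot+e)$ and $f_2$. The subdifferential of their sum has a nonempty graph [5], and it follows that $e\in D_1-D_2$. Thus $P=Y$, and Proposition 3.5 gives (B). $\square$

For $x,z\in\operatorname{dom}f$, put

$$\rho(x,z)=f(x)+f(z)-2f\big(\tfrac{x+z}2\big)\ge0.$$

We call $f$ *locally uniformly convex* if, for each $x\in\operatorname{dom}f$, the relation $\rho(x,z_n)\to0$ implies $z_n\to x$. Strongly convex and uniformly convex functions have this property.

**Lemma 5.4** *If $f$ is locally uniformly convex, then $\partial f$ is nonadditive at every pair $(x,y)$ of distinct points of $D(\partial f)$.*

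**Proof.** Since $x\ne y$,

$$\gamma:=\inf_{z\in\operatorname{dom}f}\big(\rho(x,z)+\rho(y,z)\big)>0.$$

Take $u\in\partial f(y)$ and $y^*\in\partial f(x)$. For $z^*\in\partial f(z)$, the subgradient inequalities at the midpoints give

$$\langle z^*,x-z\rangle\le f(x)-f(z)-\rho(x,z),\qquad\langle u,z-y\rangle\le f(z)-f(y)-\rho(y,z).$$

Adding and taking the supremum over $(z,z^*)$, we get

$$\varphi_{\partial f}(x,u)\le\langle u,y\rangle+f(x)-f(y)-\gamma.$$

By symmetry,

$$\varphi_{\partial f}(y,y^*)\le\langle y^*,x\rangle+f(y)-f(x)-\gamma.$$

The sum of these two inequalities yields (2). $\square$

**Theorem 5.5** *Let $X$ be reflexive.*

*(a) Let $f_1,f_2$ be locally uniformly convex, and suppose that $D(\partial f_1)\cap D(\partial f_2)$ contains at least two points. Then $(\partial f_1,\partial f_2)$ has closed sums if and only if the Attouch–Brezis condition (11) holds.*

*(b) For every proper l.s.c. convex $f$, the family $\mathbb E_c(\partial f)$ is convex if and only if it is a singleton or the affine hull of $\operatorname{dom}f$ is closed.*

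**Proof.** Part (a) follows from Corollary 4.3 and Lemmas 5.3 and 5.4. Part (b) follows from Theorem 5.1 and Lemma 5.3 with $f_1=f_2=f$. $\square$

For instance, $f(x)=\sum_n n^2x_n^2$ is strongly convex on $\ell^2$, and its domain is a dense proper subspace. By Theorem 5.5(a) and (10), $\mathbb E_c(\partial f)$ is not convex. In contrast, each operator $T_i$ of Example 4.5 also has a dense proper subspace as its domain, and $\mathbb E_c(T_i)$ is convex by Theorem 5.1.

## References

[1] H. Attouch and H. Brezis, Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, 1986, 125–133.

[2] R. I. Boţ and E. R. Csetnek, An application of the bivariate inf-convolution formula to enlargements of monotone operators, *Set-Valued Anal.* 16 (2008), 983–997.

[3] R. I. Boţ and E. R. Csetnek, On two properties of enlargements of maximal monotone operators, *J. Convex Anal.* 16 (2009), 713–725.

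[4] R. I. Boţ, E. R. Csetnek and G. Wanka, A new condition for maximal monotonicity via representative functions, *Nonlinear Anal.* 67 (2007), 2390–2402.

[5] A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16 (1965), 605–611.

[6] R. S. Burachik, A. N. Iusem and B. F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.* 5 (1997), 159–180.

[7] R. S. Burachik and B. F. Svaiter, Maximal monotone operators, convex functions and a special family of enlargements, *Set-Valued Anal.* 10 (2002), 297–316.

[8] R. S. Burachik and B. F. Svaiter, Operating enlargements of monotone operators: new connections with convex functions, *Pac. J. Optim.* 2 (2006). Statement numbers refer to the preprint of May 8, 2006.

[9] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988), 59–65.

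[10] R. C. James, Weakly compact sets, *Trans. Amer. Math. Soc.* 113 (1964), 129–140.

[11] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[12] S. Simons, Quadrivariate existence theorems and strong representability, arXiv:0809.0325.

[13] S. Simons and C. Zălinescu, Fenchel duality, Fitzpatrick functions and maximal monotonicity, *J. Nonlinear Convex Anal.* 6 (2005), 1–22.

[14] B. F. Svaiter, A family of enlargements of maximal monotone operators, *Set-Valued Anal.* 8 (2000), 311–328.

[15] B. F. Svaiter, Fixed points in the family of convex representations of a maximal monotone operator, *Proc. Amer. Math. Soc.* 131 (2003), 3851–3859.

[16] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487, 2026.
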